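\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\lab}{\textnormal{\textsc{label}}}
\newcommand{\seed}{\textnormal{\textsc{seed}}}
\newcommand{\nil}{\textnormal{\textsc{nil}}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cover}{Cover}
\DeclareMathOperator{\Separate}{Separate}
\DeclareMathOperator{\Learn}{Learn}

\title{Active Learning with Label and Seed Queries:\\ A Short Proof}
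\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering all labels of $n$ points in $\R^m$ whose classes have strong convex hull margin $\gamma$. Bressan, Cesa-Bianchi, Lattanzi, Paudice and Thiessen proved that, for two classes, this can be done in polynomial time with $\scO(m^2\log n)$ label queries and $\scO\big(m\log\frac{m}{\gamma}\big)$ seed queries in expectation. We give a short proof that needs no generalization bounds, no John's theorem, no centers of mass and no sampling from convex bodies. It rests on a leave-one-out argument and on one determinant inequality, both proved in full. The proof also yields more. The expected number of label queries drops to $\scO(m\log n)$, the bounds on time and on seed queries hold in every execution, and the overhead for $k$ classes drops from $k!\,k^2$ to a polynomial in $k$.
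\end{abstract}

\section{Introduction}
This work concerns exact active learning with two kinds of queries. A learner receives a set $X\subset\R^m$ of $n$ points and must recover a hidden classifier $h:X\to[k]$, with classes $C_i=h^{-1}(i)$. With a \lab\ query it asks for the class of one point. With a \seed\ query it asks for a member of a given class inside a given subset of $X$. The classes are assumed to have \emph{strong convex hull margin} $\gamma$: each class, in an unknown seminorm of its own, keeps the convex hulls of the others away from its own hull by more than $\gamma$ times its diameter.

Under this assumption, \lab\ queries alone can require a budget exponential in $m$ \citep{BCLP21}. \citet{BCLPT22} showed that adding \seed\ queries removes the exponential dependence, while keeping the running time polynomial. For $k=2$ their algorithm makes in expectation $\scO(m^2\log n)$ \lab\ queries and $\scO\big(m\log\frac m\gamma\big)$ \seed\ queries.

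Their proof uses substantial machinery. It first approximates the unknown seminorms, by fitting enclosing ellipsoids to samples and merging them; this step relies on VC theory and on John's theorem. It then cuts a version space through approximate centers of mass. These are estimated by random walks, so the version space must be put back in a well-rounded position after every cut. This suggests the following question:
\begin{quote}
Can the same guarantees be obtained without approximating the seminorms and without sampling from convex bodies?
\end{quote}
We show that they can, and that the bounds improve along the way. For two classes we prove:

\begin{theorem}\label{thm:bin}
There is a randomized algorithm that recovers every binary classifier with strong convex hull margin $\gamma>0$ on $X\subset\R^m$. It makes $\scO(m\log n)$ \lab\ queries in expectation. In every execution it takes time $\poly(n+m)$ and makes $\scO\big(m\log(2+\frac m\gamma)\big)$ \seed\ queries.
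\end{theorem}

This implies Theorem~1 of \citet{BCLPT22}; the additive $2$ only keeps the logarithm positive for large $\gamma$. Like theirs, our algorithm has two phases. The first splits $X$ into sets $X_i$ whose points are affine combinations, with small coefficients, of points of $C_i$. As a result, some affine function that separates $C_i$ from the other class stays small on $X_i$. The second phase searches among the affine functions that are small on $X_i$, using the inscribed ellipsoid method of \citet{TKE88}, which we analyze from scratch.

Repeating the two phases $k-1$ times handles any number of classes:

\begin{theorem}\label{thm:k}
There is a randomized algorithm that recovers every $k$-class classifier with strong convex hull margin $\gamma>0$ on $X\subset\R^m$. It makes $\scO(k^2m\log n)$ \lab\ queries in expectation. In every execution it takes time $\poly(n+m)$ and makes $\scO\big(k^3m\log(2+\frac{km}\gamma)\big)$ \seed\ queries.
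\end{theorem}

This implies Theorem~2 of \citet{BCLPT22}, where both query bounds carry a factor $k!\,k^2$. As in that work, the algorithms are not told $\gamma$. We do not revisit its lower bound or its result on one-sided margin.

\subsection{Preliminaries and notation}
Throughout, $2\le k\le n=|X|$. The query $\lab(x)$ returns $h(x)$. For $U\subseteq X$, the query $\seed(U,i)$ returns $\nil$ if $U\cap C_i=\emptyset$, and otherwise a point of $U\cap C_i$ that may be chosen adversarially. For a pseudometric $d$, we write $d(A,A')$ for the distance between two sets and $\phi_d(A)$ for the diameter of $A$.

\begin{definition}[\citealp{BCLPT22}]\label{def:margin}
The classifier $h$ has strong convex hull margin $\gamma>0$ if for each $i\in[k]$ some seminorm on $\R^m$ induces a pseudometric $d_i$ with $d_i(\conv(C_i),\conv(C_j))>\gamma\,\phi_{d_i}(C_i)$ for all $j\ne i$.
\end{definition}

Like \citet{BCLPT22}, we measure time in the real number model. All ellipsoids are full-dimensional, $B$ is the Euclidean unit ball of the space at hand, and $v(K)$ is the largest volume of an ellipsoid contained in the polytope $K$. Approximating such an ellipsoid is a standard convex program. Its solvability is the only result we use beyond textbook linear algebra and convexity.

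\begin{fact}[\citealp{Ans02}; see also \citealp{KT93}]\label{fact:solver}
Suppose we are given a polytope $K$ as a list of $N$ linear inequalities, a ball of radius $\rho$ contained in $K$, and a concentric ball of radius $R$ containing $K$. Then an ellipsoid $E\subseteq K$ with $\vol(E)\ge0.99\,v(K)$ can be computed deterministically in $\scO(N^{3.5}\log(NR/\rho))$ operations.
\end{fact}

\section{Related work}
The closest work is \citet{BCLPT22}. From it we take the plan of first partitioning $X$ by \lab\ queries and then separating the classes inside each part by \seed\ queries. The loop that labels a sample and removes the points near it appears there and in \citet{BCLP20,BCLP21}. Without any margin, \citet{KMT24} learn halfspaces efficiently with $\poly(m)\log n$ region queries, which \seed\ can simulate. Their bound depends on $n$, whereas the \seed\ bounds above do not.

Our first phase combines two known devices. One is the leave-one-out argument, familiar from the analysis of the algorithms of \citet{Cla95} by \citet{GW01}. It was used for active learning by \citet{KLMZ17}, and for leverage scores, in a form close to ours, by \citet{CLMMPS15}. The other is that a maximum-volume simplex gives bounded barycentric coordinates, as in Auerbach's lemma and in the barycentric spanners of \citet{AK08}.

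Learning halfspaces from counterexamples by cutting planes goes back to \citet{MT94}, and bounding the size of the version space through the margin is standard; see \citet{GSS13}. The inscribed ellipsoid method is due to \citet{TKE88}, and \citet{BS22} apply it to online classification. \citet{Kha90} proved that a cut through the center of the largest inscribed ellipsoid multiplies $v(K)$ by at most $0.844\ldots$, and \citet{ZZL26} obtain the sharp constant $\sqrt e/2$. Lemma~\ref{lem:ell} is a variant of these inequalities with a weaker constant. The idea of inscribing a third ellipsoid between two given ones comes from that line of work, and we claim no novelty for the method. Our contribution is the reduction to it through affine combinations, together with the treatment of $k$ classes.

\section{Upper Bounds}\label{sec:ub}
We describe the two phases for general $k$, and then combine them to prove Theorems~\ref{thm:bin} and~\ref{thm:k}. Two short calculations are given in Appendix~\ref{apx}.

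\subsection{The First Phase: Covering the Points}
The first phase computes the following substitute for the $\alpha$-rounding of \citet{BCLPT22}.

\begin{definition}
An \emph{$\alpha$-cover} is a partition $(X_i)_{i\in[k]}$ of $X$, with empty parts allowed, such that every $x\in X_i$ can be written as $x=\sum_\ell c_\ell z_\ell$ with $z_\ell\in C_i$, $\sum_\ell c_\ell=1$ and $\sum_\ell|c_\ell|\le\alpha$.
\end{definition}

The set $X_i$ may contain points of any class. What matters is that an affine function that varies little on $C_i$ also varies little on $X_i$. The margin supplies such a function (see Appendix~\ref{apx:f}):

\begin{lemma}\label{lem:f}
Let $h$ have strong convex hull margin $\gamma$, let $(X_i)_{i\in[k]}$ be an $\alpha$-cover, and let $i\ne j$. Then some affine $f:\R^m\to\R$ satisfies $f\ge1$ on $C_i$, $f\le-1$ on $C_j$, and $|f|\le1+\frac{2\alpha}{\gamma}$ on $X_i$.
\end{lemma}

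Say that a finite sequence of points $(z_\ell)$ \emph{captures} $x$ if
\[
x=\sum_\ell c_\ell z_\ell\quad\text{for some real $c_\ell$ with}\quad\sum_\ell c_\ell=1\quad\text{and}\quad\sum_\ell c_\ell^2\le m+1 .
\]
This is tested by computing the least-norm solution of a linear system. Our algorithm repeatedly labels a sample and removes the points captured by the sampled members of one class. It also receives, for each $x$, a list $\Lambda(x)\subseteq[k]$ known to contain $h(x)$. The lists matter only for $k>2$; for Theorem~\ref{thm:bin} they all equal $\{1,2\}$.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{$\Cover(X,\Lambda)$}
$s\gets2k(m+1)$,\quad $U\gets X$,\quad $X_1,\dots,X_k\gets\emptyset$\;
\While{$U\ne\emptyset$}{
  draw $z_1,\dots,z_s$ independently and uniformly from $U$, and \lab\ them\;
  for each $i\in[k]$ let $S_i$ be the subsequence with label $i$\;
  \For{$x\in U$}{
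    \lIf{$S_i$ captures $x$ for some $i\in\Lambda(x)$}{move $x$ from $U$ to one such $X_i$}
  }
}
\Return $(X_i)_{i\in[k]}$\;
\end{algorithm2e}

\begin{lemma}\label{lem:cover}
Suppose $h(x)\in\Lambda(x)$ for all $x\in X$. Then $\Cover(X,\Lambda)$ returns a $2k(m+1)$-cover such that $i\in\Lambda(x)$ whenever $x\in X_i$. It takes time $\poly(n+m)$ and makes $\scO(km\log n)$ \lab\ queries in expectation.
\end{lemma}
\begin{proof}
Every sampled point captures itself and is removed, so there are at most $n$ rounds, each taking polynomial time. When $S_i$ captures $x$, Cauchy--Schwarz gives $\sum_\ell|c_\ell|\le\sqrt{s(m+1)}\le s$. Hence the output is as claimed.

For the query bound, we first note that \emph{in any finite sequence in $\R^m$, all but at most $m+1$ entries are captured by the other entries}. Indeed, let $r\le m$ be the dimension of the affine hull of the sequence, and choose $r+1$ entries spanning a simplex of maximum $r$-dimensional volume. Any other entry is an affine combination of these, with coefficients $c_0,\dots,c_r$. Putting that entry in place of the $\ell$-th vertex multiplies the volume by $|c_\ell|$. So $|c_\ell|\le1$ for all $\ell$, and $\sum_\ell c_\ell^2\le m+1$.

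Now fix $U$ at the start of a round, and imagine one more independent draw $z_{s+1}$ from $U$. Call an index $\ell\in[s+1]$ \emph{bad} if $z_\ell$ is not captured by the other entries with the same label. Each class has at most $m+1$ bad indices. By symmetry, the index $s+1$ is bad with probability at most $\frac{k(m+1)}{s+1}<\frac12$. If it is not bad, then the round removes $z_{s+1}$, because $h(z_{s+1})\in\Lambda(z_{s+1})$. As $z_{s+1}$ is uniform on $U$, in expectation at most half of $U$ survives the round.

It follows that $U$ is nonempty after $t$ rounds with probability at most $n2^{-t}$. The expected number of rounds is thus at most $\sum_{t\ge0}\min(1,n2^{-t})\le\log_2n+3$, and each round makes $s$ queries.
\end{proof}

\subsection{The Second Phase: Finding a Separator via Inscribed Ellipsoids}
The second phase tells two classes apart inside a set $Y\subseteq X$, which will be one of the $X_i$.

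\begin{definition}
A set $P\subseteq Y$ is an \emph{$(i,j)$-separator} of $Y$ if $Y\cap C_i\subseteq P$ and $P\cap C_j=\emptyset$.
\end{definition}

We identify an affine function with its vector of values on $Y$. These vectors form a subspace $L\subseteq\R^Y$ of dimension $r\le m+1$. We compute an orthonormal basis of $L$, and take all balls and volumes inside $L$. The algorithm keeps a polytope $K_t\subset L$ of candidate functions and tests the center of a large ellipsoid inscribed in it. Each counterexample gives a cut through that center. Progress is guaranteed by the following inequality (see Appendix~\ref{apx:ell}):

\begin{lemma}\label{lem:ell}
Let a polytope $K$ contain ellipsoids $E$ and $F$, and suppose the center of $E$ is not in the interior of $F$. Then $v(K)^2\ge1.1\vol(E)\vol(F)$.
\end{lemma}

After $n$ cuts the algorithm queries the points one by one. This costs only a constant factor in queries, and it makes the running time independent of the margin.

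\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{$\Separate(Y,i,j)$}
\lIf{$Y=\emptyset$}{\Return $\emptyset$}
$K_0\gets L\cap[-1,1]^Y$\;
\For{$t\gets0,\dots,n-1$}{
  compute an ellipsoid $E_t\subseteq K_t$ with $\vol(E_t)\ge0.99\,v(K_t)$, and let $w_t$ be its center\;
  $P\gets\{x\in Y:w_t(x)\ge0\}$\;
  \lIf{$\seed(P,j)$ returns a point $x$}{$K_{t+1}\gets\{g\in K_t:g(x)\le w_t(x)\}$}
  \lElseIf{$\seed(Y\setminus P,i)$ returns a point $x$}{$K_{t+1}\gets\{g\in K_t:g(x)\ge w_t(x)\}$}
  \lElse{\Return $P$}
}
\Return $\{x\in Y:\seed(\{x\},i)\ne\nil\}$\;
\end{algorithm2e}

\begin{theorem}\label{thm:sep}
Suppose some affine $f$ satisfies $f\ge1$ on $Y\cap C_i$, $f\le-1$ on $Y\cap C_j$, and $|f|\le M$ on $Y$, where $M\ge1$. Then $\Separate(Y,i,j)$ returns an $(i,j)$-separator of $Y$ in time $\poly(n+m)$ with $\scO(m\log(M+1))$ \seed\ queries.
\end{theorem}
\begin{proof}
Whenever the algorithm returns, the answers to its queries certify that the output is a separator. It remains to bound the queries and the time when $Y\ne\emptyset$.

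\textbf{Query bound.} Regard $f$ as an element of $L$ and let
\[
T=\frac{f+K_0}{M+1}\subseteq K_0 .
\]
Every $g\in T$ is nonnegative on $Y\cap C_i$ and nonpositive on $Y\cap C_j$. So a cut with $x\in C_j$ has $g(x)\le0\le w_t(x)$, and a cut with $x\in C_i$ has $g(x)\ge0>w_t(x)$. Hence $T\subseteq K_t$ at all times, which gives
\begin{equation}\label{eq:low}
v(K_t)\ge v(T)=(M+1)^{-r}\,v(K_0)>0 .
\end{equation}
Since $L$ contains the constants, the functional $g\mapsto g(x)$ is nonzero. Thus $K_{t+1}$ lies in a halfspace with $w_t$ on its boundary. Lemma~\ref{lem:ell}, applied to $E_t$ and the largest ellipsoid in $K_{t+1}$, gives $v(K_t)^2\ge1.1\cdot0.99\,v(K_t)\,v(K_{t+1})$, that is,
\begin{equation}\label{eq:up}
v(K_{t+1})\le v(K_t)/1.089 .
\end{equation}
By \eqref{eq:low} and \eqref{eq:up}, the number $\tau$ of cuts is at most $r\ln(M+1)/\ln1.089\le12(m+1)\ln(M+1)$. The last line is reached only if $\tau=n$, so the algorithm makes at most $3\tau+2$ queries.

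\textbf{Running time.} Each $K_t$ has at most $3n$ inequalities, so we only need to supply the balls for Fact~\ref{fact:solver}. Note that $B\subseteq K_0\subseteq\sqrt n\,B$. Let $F_0=B$. The polytope $K_{t+1}$ contains half of $E_t$, and hence an explicit translate $F_{t+1}$ of $\frac12E_t$. Since $F_t\subseteq K_t$,
\[
\vol(F_{t+1})=2^{-r}\vol(E_t)\ge0.99\cdot2^{-r}\vol(F_t)\ge3^{-r}\vol(F_t).
\]
So the semiaxes of $F_t$ have product at least $3^{-rn}$, and each is at most $\sqrt n$. Around the center of $F_t$ we can therefore take the radii $\rho=3^{-rn}n^{-r/2}$ and $R=2\sqrt n$, for which $\log(R/\rho)=\scO(mn)$.
\end{proof}

\subsection{Wrap-Up}
Two classes need one pass through the two phases.

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
Run $\Cover$ with all lists equal to $\{1,2\}$. By Lemma~\ref{lem:cover} this gives a $4(m+1)$-cover $(X_1,X_2)$ with $\scO(m\log n)$ \lab\ queries in expectation. Let $P_1=\Separate(X_1,1,2)$ and $P_2=\Separate(X_2,2,1)$. By Lemma~\ref{lem:f}, Theorem~\ref{thm:sep} applies to both calls with $M=1+8(m+1)/\gamma$, so they make $\scO\big(m\log(2+\frac m\gamma)\big)$ \seed\ queries. We output $C_1=P_1\cup(X_2\setminus P_2)$ and $C_2=X\setminus C_1$. All three calls take time $\poly(n+m)$.
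\end{proof}

For general $k$, each pass rules out a label for every point that is still undecided.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{$\Learn(X,k)$}
$\Lambda(x)\gets[k]$ for all $x\in X$\;
\For{$k-1$ passes}{
  $(X_i)_{i\in[k]}\gets\Cover(X,\Lambda)$\;
  \For{all ordered pairs $(i,j)$ of distinct labels}{
    $P\gets\Separate(X_i,i,j)$\;
    delete $j$ from $\Lambda(x)$ for all $x\in P$, and delete $i$ from $\Lambda(x)$ for all $x\in X_i\setminus P$\;
  }
}
label each $x$ with the only element of $\Lambda(x)$\;
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:k}]
By the definition of a separator, $h(x)$ is never deleted from $\Lambda(x)$. Suppose $|\Lambda(x)|\ge2$ at the start of a pass, and let $\Cover$ place $x$ in $X_i$. Then $\Lambda(x)$ contains $i$ and some $j\ne i$, and after the pair $(i,j)$ is processed at least one of the two is gone. So after $k-1$ passes $\Lambda(x)=\{h(x)\}$ for all $x$.

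There are $k-1$ calls to $\Cover$, each making $\scO(km\log n)$ \lab\ queries in expectation. There are fewer than $k^3$ calls to $\Separate$, and Theorem~\ref{thm:sep} applies to each with $M=1+4k(m+1)/\gamma$ by Lemma~\ref{lem:f}. Summing gives the query bounds, and the time is $\poly(n+m)$ because $k\le n$.
\end{proof}

\appendix
\section{Appendix for Section~\ref{sec:ub}}\label{apx}

\subsection{Proof of Lemma~\ref{lem:f}}\label{apx:f}
If $C_i$ or $C_j$ is empty, one of the constants $\pm1$ works. Otherwise let $\|\cdot\|$ be the seminorm inducing $d_i$, and let $\Delta=d_i(\conv(C_i),\conv(C_j))>\gamma\,\phi_{d_i}(C_i)\ge0$. The open convex set $\{z:\|z\|<\Delta\}$ contains the origin and is disjoint from the convex set $\conv(C_i)-\conv(C_j)$. By hyperplane separation and scaling, some linear functional $u$ is less than $2$ on the first set and at least $2$ on the second. By homogeneity, $|u(z)|\le2\|z\|/\Delta$ for all $z$.

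Let $x_0$ minimize $u$ over $C_i$, and set $f(x)=1+u(x-x_0)$. For $y\in C_j$ we have $u(x_0-y)\ge2$, so $f(y)\le-1$. For $z\in C_i$ we have
\[
0\le f(z)-1\le\frac{2\,\phi_{d_i}(C_i)}{\Delta}\le\frac2\gamma .
\]
Finally, write $x\in X_i$ as $\sum_\ell c_\ell z_\ell$ as in the definition of an $\alpha$-cover. Since $f$ is affine and $\sum_\ell c_\ell=1$, we get $|f(x)-1|=\big|\sum_\ell c_\ell(f(z_\ell)-1)\big|\le2\alpha/\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:ell}}\label{apx:ell}
The claim is invariant under invertible affine maps. We may thus assume that $E=B\subset\R^r$ and, after a rotation, that $F=c+AB$ with $A=\diag(a_1,\dots,a_r)$ and all $a_\ell>0$. As the origin is not interior to $F$, we have $\sum_\ell c_\ell^2/a_\ell^2\ge1$. Define
\[
\Sigma=A+\tfrac18\big((I-A)^2+cc^\top\big),\qquad G=\tfrac c2+\Sigma^{1/2}B .
\]

\textbf{The ellipsoid $G$ lies in $K$.} Let $\dotp{u,\cdot}\le b$ be an inequality defining $K$, and let $p=b$ and $q=b-\dotp{u,c}$ be its slacks at the centers of $E$ and $F$. Since $E,F\subseteq K$, we have $p\ge\|u\|_2$ and $q\ge\|Au\|_2$. Hence $p+q\ge\|(I+A)u\|_2$ and $pq\ge u^\top Au$, so
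\[
2(p+q)^2=(p+q)^2+4pq+(p-q)^2\ge u^\top\big((I+A)^2+4A+cc^\top\big)u=8\,u^\top\Sigma u .
\]
The maximum of $\dotp{u,\cdot}$ over $G$ is therefore $\frac12\dotp{u,c}+\sqrt{u^\top\Sigma u}\le\frac12\dotp{u,c}+\frac{p+q}2=b$.

\textbf{The ellipsoid $G$ is large.} Let $a=\min_\ell a_\ell$, so that $\sum_\ell c_\ell^2/a_\ell\ge a$. The matrix $Q=A^{-1/2}(\Sigma-A)A^{-1/2}$ is positive semidefinite, and
\[
8\tr Q=\sum_\ell\frac{(1-a_\ell)^2+c_\ell^2}{a_\ell}\ge\frac{(1-a)^2}{a}+a=2a+\frac1a-2\ge2\sqrt2-2>0.8 .
\]
We conclude that
\[
\frac{v(K)^2}{\vol(E)\vol(F)}\ge\frac{\vol(G)^2}{\vol(E)\vol(F)}=\frac{\det\Sigma}{\det A}=\det(I+Q)\ge1+\tr Q>1.1 ,
\]
which proves the lemma. \qed

\end{document}
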